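# Short Proofs for Amplitude Estimation from Unlabeled Binary Quantized Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The amplitude of a known signal is to be estimated from binary quantized samples whose time labels have been lost. Wang, Zhu, Blum, Willett, Marano, Matta and Braca showed that maximum likelihood (ML) estimation reduces to sorting when the signal shape and the thresholds are affinely dependent, and that a symmetric shape can make the model unidentifiable. Short, self-contained proofs of these results are given. Sorting is justified by moving one bit at a time, and unidentifiability follows from one vector identity. The reduction to polynomially many labeled problems is shown to hold for all shapes and thresholds.

In addition, their relation between the signal length and the number of quantizers needed for label recovery, originally derived from a Gaussian approximation, is proved for every sample size.

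**Index Terms.** Unlabeled sensing, quantization, maximum likelihood, identifiability, permutation recovery.

## I. Introduction

A fusion center may receive sensor reports without knowing when they were taken, for instance after an attack on the timing system. It must then infer the order of the reports together with the signal.

Several forms of this problem have been studied. In [2], unique recovery from noiseless unlabeled linear measurements is established. In [3], noise is included and the case of a scalar unknown is solved by sorting. In [4], an approximation scheme is given for any fixed dimension. Detection of a permuted known signal is treated in [5], and location estimation from unlabeled quantized data in [6]. In [7], error exponents for unlabeled detection are derived, and label estimation over a finite alphabet is cast as an assignment problem.

The closest work is that of Wang *et al.* [1], where the unknown is a signal amplitude. Its main theorem is stated as three propositions: sorting is optimal for a known amplitude, two sorts suffice for an unknown amplitude under an affine condition, and a symmetry makes the model unidentifiable. We prove all three in full and keep their numbering. We know of no later simplification, so we compare with the proofs in [1].

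The differences are as follows. First, [1] obtains the sorting rule by rewriting the likelihood in log-odds and citing [5], [6] for the rearrangement step. Here it follows directly from $p(1-p')-p'(1-p)=p-p'$, which also covers probabilities equal to $0$ or $1$. Second, the polynomial reduction uses only the fact that two lines cross at most once, so the affine condition can be dropped. Third, the longest proof in [1], that of unidentifiability, tracks relative orders through three permutations and then matches two parts of the log-likelihood separately. All of these steps are replaced by one identity. As a supplement, which the main theorem does not need, we turn the approximate recovery analysis of [1] into proved inequalities.

The underlying ideas are classical. Our column argument adapts the layer-cake proof of the rearrangement inequality [8, Ch. 3]. Counting orders by their crossing points goes back at least to [9]. The recovery bounds use Chernoff's method [10] and an angular integral modeled on Craig's [11]. No result from these works is assumed.

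Section II describes the model, and Section III records two elementary facts. Section IV proves the main theorem. Section V treats detection and label recovery, and Section VI concludes.

*Notation:* $\mathbf 1$ is the all-ones vector and $\mathcal P_K$ is the set of $K\times K$ permutation matrices. A subscript $0$ on $\boldsymbol\Pi$ marks the true value. Equation numbers of [1] refer to its arXiv version.

## II. Problem Setup

The shape $\mathbf h\in\mathbb R^K$ and the thresholds $\boldsymbol\tau\in\mathbb R^K$ are known, and the amplitude $\theta\in[-\Delta,\Delta]$ is unknown. At time $i$, each of $N$ quantizers compares a noisy copy of $h_i\theta$ with $\tau_i$. A channel then flips zeros with probability $q_0$ and ones with probability $q_1$. As in [1], the outputs form a $K\times N$ matrix $\mathbf U$ of independent bits with

$$
\Pr(u_{ij}=1)=p_i=g(h_i\theta-\tau_i),\qquad g(s)=q_0+\kappa F_w(s/\sigma_w),
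\tag{1}
$$

where $\kappa=1-q_0-q_1$, $\sigma_w>0$ is the noise level, and $F_w$ is the normalized noise distribution function. For asymmetric noise, read $1-F_w(-s)$ for $F_w(s)$. The proofs use only that this function is nondecreasing.

The fusion center observes $\widetilde{\mathbf U}=\boldsymbol\Pi\mathbf U$ with $\boldsymbol\Pi\in\mathcal P_K$ unknown. The likelihood is

$$
L(\theta,\boldsymbol\Pi)=\prod_{j=1}^N\prod_{m=1}^K g(z_m)^{\tilde u_{mj}}\bigl(1-g(z_m)\bigr)^{1-\tilde u_{mj}},
\qquad \mathbf z=\boldsymbol\Pi(\mathbf h\theta-\boldsymbol\tau),
\tag{2}
$$

with $0^0=1$. The ML problem is to maximize (2) over $[-\Delta,\Delta]\times\mathcal P_K$.

Let $\tilde\eta_m$ be the fraction of ones in row $m$ of $\widetilde{\mathbf U}$. We say that $\boldsymbol\Pi$ *sorts by* a vector $\mathbf x$ if the relabeled fractions $\mathbf y=\boldsymbol\Pi^{\rm T}\tilde{\boldsymbol\eta}$ satisfy $y_i\ge y_k$ whenever $x_i>x_k$.

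## III. Preliminaries

Put $\mathbf x(\theta)=\kappa(\mathbf h\theta-\boldsymbol\tau)$. Since $F_w$ is nondecreasing, (1) gives, for any sign of $\kappa$,

$$
x_i(\theta)\ge x_k(\theta)\ \Longrightarrow\ p_i\ge p_k .
\tag{3}
$$

Two independent bits with means $p$ and $p'$ take the values $(1,0)$ and $(0,1)$ with probabilities

$$
A=p(1-p'),\qquad B=p'(1-p),\qquad\text{so that}\quad A-B=p-p'.
\tag{4}
$$

## IV. Estimation from Unlabeled Data

### A. Known amplitude

**Proposition 1.** *Fix $\theta$. Every $\boldsymbol\Pi$ that sorts by $\mathbf x(\theta)$ maximizes $L(\theta,\cdot)$. There are no other maximizers if the maximum is positive and unequal entries of $\mathbf x(\theta)$ give unequal $p_i$.*

*Proof.* Push the ones in each row to the left, which leaves $L$ unchanged. Then $L$ is the product of the probabilities, under (1), of the columns of $\boldsymbol\Pi^{\rm T}\widetilde{\mathbf U}$. By (4), moving a one to an empty position of equal or larger $p_i$ cannot lower the probability of a column. A column with a given number of ones is therefore most probable when they occupy the largest $p_i$. By (3), sorting achieves this in all columns at once.

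If $\boldsymbol\Pi$ does not sort, some column has a zero in row $i$ and a one in row $k$ with $x_i>x_k$. Under the extra hypotheses $p_i>p_k$. Thus either $L(\theta,\boldsymbol\Pi)=0$ or, by (4), that column is strictly suboptimal. ∎

The extra hypotheses only exclude degenerate ties. They hold whenever $\kappa\ne0$ and $F_w$ is strictly increasing on $\mathbb R$, as for Gaussian noise.

### B. Unknown amplitude

Call a list $\mathcal S\subseteq\mathcal P_K$ *sufficient* if, for every $\theta\in[-\Delta,\Delta]$, some member sorts by $\mathbf x(\theta)$. By Proposition 1, such a list satisfies

$$
\max_{\theta,\ \boldsymbol\Pi\in\mathcal P_K}L(\theta,\boldsymbol\Pi)
=\max_{\boldsymbol\Pi\in\mathcal S}\ \max_\theta L(\theta,\boldsymbol\Pi).
\tag{5}
$$

**Proposition 2.**

*(a) For all $\mathbf h$ and $\boldsymbol\tau$, a sufficient list is obtained from at most $1+\binom K2$ sorts.*

*(b) Suppose that $c\boldsymbol\tau+d\mathbf h=e\mathbf 1$ with $(c,d)\neq(0,0)$. If $c=0$, one sort by $(q_0+q_1-1)\boldsymbol\tau$ suffices. If $c\ne0$, two sorts, by $\mathbf h$ and by $-\mathbf h$, suffice.*

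*Proof.* (a) The $K$ lines $\theta\mapsto x_i(\theta)$ have at most $\binom K2$ crossings, where coincident lines do not count as crossing. Cut $[-\Delta,\Delta]$ at the crossings. A strict inequality $x_i>x_k$ at any point of a closed piece also holds at its midpoint, so one sort at the midpoint serves the whole piece.

(b) Up to an added multiple of $\mathbf 1$, the vector $\mathbf x(\theta)$ equals $-\kappa\boldsymbol\tau$ if $c=0$, and $\kappa(\theta+d/c)\mathbf h$ otherwise. ∎

Part (b), including its one-line computation, is from [1]. Part (a) shows that the affine condition is needed only to shorten the list.

Each inner maximization in (5) is a scalar problem with labeled data. As in [1], polynomial-time estimation means a polynomial reduction to such problems. Their log-likelihoods are concave when the noise is log-concave and $q_0=q_1\in\{0,1\}$. For other channels, neither [1] nor this paper claims a global solver for the scalar problem.

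### C. Statistical identifiability

Let $\mathbf h_a=\boldsymbol\Pi_a\mathbf h$ and $\mathbf h_d=\boldsymbol\Pi_d\mathbf h$ be the increasing and decreasing rearrangements of $\mathbf h$, with $\boldsymbol\Pi_a,\boldsymbol\Pi_d\in\mathcal P_K$.

**Proposition 3.** *Suppose that $\boldsymbol\tau=c_0\mathbf h$ and $\mathbf h_a=-\mathbf h_d$. For any $(\theta_1,\boldsymbol\Pi_1)$, put $\theta_2=2c_0-\theta_1$ and $\boldsymbol\Pi_2=\boldsymbol\Pi_1\boldsymbol\Pi_a^{\rm T}\boldsymbol\Pi_d$. Then $L(\theta_1,\boldsymbol\Pi_1)=L(\theta_2,\boldsymbol\Pi_2)$ for every observation.*

*Proof.* Since $\boldsymbol\Pi_d\mathbf h=-\boldsymbol\Pi_a\mathbf h$, both pairs give the same $\mathbf z$ in (2):

$$
(\theta_2-c_0)\,\boldsymbol\Pi_2\mathbf h=(c_0-\theta_1)(-\boldsymbol\Pi_1\mathbf h)=(\theta_1-c_0)\,\boldsymbol\Pi_1\mathbf h. \qquad ∎
$$

If $|c_0|<\Delta$, any $\theta_1\neq c_0$ close to $c_0$ gives two admissible amplitudes, so the model is unidentifiable. In the proof in [1], $\boldsymbol\Pi_1$ is chosen to sort the observed data. Here it is arbitrary, so equality of the two distributions is immediate.

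The same viewpoint gives a converse. Let $g$ be injective, $\mathbf h\ne\mathbf 0$ and $\boldsymbol\tau=c_0\mathbf h$. Two pairs with the same distribution have the same $\mathbf z$. If $\theta_1\ne\theta_2$, taking norms, as in [1, (17)], gives $\theta_2-c_0=-(\theta_1-c_0)\neq0$. Hence $-\mathbf h$ is a rearrangement of $\mathbf h$, that is, $\mathbf h_a=-\mathbf h_d$. For example, the ramp in the first experiment of [1] runs from $-1.5$ to $2.5$, so its amplitude is identifiable.

## V. Detection and Label Recovery

### A. Detection

The generalized likelihood ratio test compares the maximum of $L$ with $\max_{\boldsymbol\Pi}L(0,\boldsymbol\Pi)$. The latter takes one sort, by $-\kappa\boldsymbol\tau$. The former takes one sort when $\theta$ is known, and is given by (5) otherwise.

### B. Number of quantizers for permutation matrix recovery

Let $K\ge2$. As in [1], assume that $\theta$ is known and the $p_i$ are distinct, and number the times so that $p_1>\dots>p_K$. Define

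$$
v_i=p_i-p_{i+1},\quad V_i=p_i(1-p_i)+p_{i+1}(1-p_{i+1}),\quad
\tilde t=\min_i v_i,\quad t=\min_i \frac{v_i}{\sqrt{V_i}} .
$$

Let $D_i=\sum_j(u_{ij}-u_{i+1,j})$. The sorting estimate $\hat{\boldsymbol\Pi}$ is correct whenever all $D_i>0$. For a fixed $i$ we drop the subscript and take $A,B$ from (4) with $(p,p')=(p_i,p_{i+1})$. Independence gives

$$
G(\zeta)={\rm E}[\zeta^{D}]=(1-A-B+A\zeta+B/\zeta)^N .
\tag{6}
$$

**Proposition 4.** *However ties are broken, $\Pr(\hat{\boldsymbol\Pi}\ne\boldsymbol\Pi_0)\le(K-1)(1-\tilde t^{\,2})^N$. In particular, if $\tilde t\ge c_tK^{-\alpha}$ with $c_t,\alpha>0$, this probability is below $K^{-\alpha}$ whenever*

$$
N\ge\frac{1+\alpha}{c_t^2}K^{2\alpha}\ln K .
\tag{7}
$$

*Proof.* For $0<\zeta\le1$ we have $\Pr(D\le0)\le G(\zeta)$. Letting $\zeta\to\sqrt{B/A}$ gives

$$\Pr(D\le0)\le\bigl(1-(\sqrt A-\sqrt B)^2\bigr)^N.$$

By the Cauchy–Schwarz inequality, $\sqrt A+\sqrt B\le1$, so $\sqrt A-\sqrt B\ge A-B=v$. Summing over the $K-1$ adjacent pairs proves the first claim. Under (7), $(1-\tilde t^{\,2})^N\le e^{-N\tilde t^2}\le K^{-1-\alpha}$. ∎

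Condition (7) is the relation [1, (26)], with the same constant. As there, the power law for $\tilde t$ is an assumption on the signal.

### C. Permutation matrix recovery probability

Two finer approximations to the failure probability are proposed in [1, (21), (24)]:

$$
\varepsilon=\frac{(K-1)e^{-Nt^2/2}}{t\sqrt{2\pi N}},\qquad
\tilde\varepsilon=\frac{(K-1)e^{-N\tilde t^2}}{2\tilde t\sqrt{\pi N}} .
$$

We show that the second is a true bound, and that the first becomes one after a correction. The argument is longer than the heuristic it replaces, but it uses no limit theorem.

**Proposition 5.** *Let $0<p_i<1$ for all $i$, and break ties uniformly at random. For every $N\ge1$,*

$$
\Pr(\hat{\boldsymbol\Pi}\ne\boldsymbol\Pi_0)\le\frac{(K-1)(1+t^2/2)^{1/2-N}}{t\sqrt{2\pi N}}\le\tilde\varepsilon .
\tag{8}
$$

*Proof.* An adjacent pair is misordered with probability $P=\Pr(D<0)+\frac12\Pr(D=0)$. Thus $2P$ is the constant term of

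$$G(\zeta)(1+2\zeta+2\zeta^2+\cdots)=G(\zeta)\frac{1+\zeta}{1-\zeta}.$$

Extract it by averaging over $\zeta=\sqrt{B/A}\,e^{\mathrm i\omega}$ with $\omega$ uniform on $[0,2\pi]$. Put $Y=A+B-2\sqrt{AB}\cos\omega$. On this circle $G(\zeta)=(1-Y)^N$, and the fraction has real part $v/Y$. Hence

$$
2P={\rm E}\bigl[(1-Y)^N v/Y\bigr]={\rm E}\bigl[(1-v^2/Y)^N\bigr].
\tag{9}
$$

For the last equality, note that $Y$ has density $1/\bigl(\pi\sqrt{(y-y_-)(y_+-y)}\bigr)$ between $y_\pm=(\sqrt A\pm\sqrt B)^2$. Since $y_-y_+=v^2$, the substitution $y\mapsto v^2/y$ turns one integral into the other.

We have $A+B=v^2+V$ and $\lambda:=2\sqrt{AB}/V\le1$. So $Y=v^2+2VS$, where $S=(1-\lambda\cos\omega)/2\in[0,1]$. Put $\rho=v^2/(v^2+2V)$. The weighted arithmetic–geometric mean inequality gives

$$
1-\frac{v^2}{Y}=\frac{(1-\rho)S}{\rho+(1-\rho)S}\le(1-\rho)S^{\rho}.
\tag{10}
$$

We claim that ${\rm E}[S^\beta]\le(\pi\beta)^{-1/2}$ for every $\beta>0$. For $\beta\le1$, Jensen's inequality gives ${\rm E}[S^\beta]\le2^{-\beta}$, and $4^\beta\ge e\beta\ln4>\pi\beta$. For $\beta\ge1$, the expectation is an even convex function of $\lambda\in[-1,1]$, so it is largest at $\lambda=1$. There it equals

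$$
\frac2\pi\int_0^{\pi/2}\cos^{2\beta}\phi\,d\phi\le\frac2\pi\int_0^\infty e^{-\beta\phi^2}d\phi=\frac1{\sqrt{\pi\beta}} .
$$

Combining (9), (10) and the claim with $\beta=N\rho$ yields

$$
P\le\frac{(1-\rho)^N}{2\sqrt{\pi N\rho}} .
$$

The right side decreases in $\rho$, and the smallest $\rho$ among the adjacent pairs is $t^2/(2+t^2)$. Summing over the pairs gives the first inequality in (8). Finally, $v^2+2V=1-(p+p'-1)^2\le1$, so every $\rho$ is at least $\tilde t^{\,2}$. Together with $1-\rho\le e^{-\rho}$, this gives the second. ∎

The ratio of the middle term of (8) to $\varepsilon$ lies between $1$ and $\exp(t^2/4+Nt^4/8)$, so the two agree asymptotically when $Nt^4\to0$.

Some correction to $\varepsilon$ is necessary. Take $K=2$ and $p_1+p_2=1$. Then $D+N$ is binomial with parameters $2N$ and $p_1$, and $4p_1p_2=(1+t^2/2)^{-1}$. Ties alone give

$$
\Pr(\hat{\boldsymbol\Pi}\ne\boldsymbol\Pi_0)\ge\frac12\binom{2N}{N}(p_1p_2)^N\ge\frac{(1+t^2/2)^{-N}}{4N+2},
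$$

which exceeds $\varepsilon$ for large $N$. The exponential rate of the first bound in (8) is therefore the best possible in terms of $t$.

## VI. Conclusion

The main theorem of [1] rests on three facts. Sorting optimizes all columns of the left-justified data at once, two lines cross at most once, and the likelihood depends on the parameters only through $\boldsymbol\Pi(\mathbf h\theta-\boldsymbol\tau)$. These facts also remove the affine condition from the polynomial reduction and give a converse to the unidentifiability statement. For a known amplitude, one generating function proves the $K^{2\alpha}\ln K$ sufficient condition for label recovery and bounds the failure probability for every $N$.
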